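# Learning in Network Games without Knowing the Network: a p-Monotonicity Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider smooth unconstrained games between teams, each of which averages with its own lazy doubly stochastic weights. We ask which assumptions on the local Jacobians permit learning with parameters that do not depend on the network. Guarantees must survive small perturbations of the Jacobians. For team-based dual averaging with the Euclidean prox-function, we prove that a network-independent range of stable stepsizes exists if and only if the local games are strongly monotone in a common $p$-sum of norms, one norm per team, for some $p\in[1,\infty]$. Under this condition, we construct a fixed protocol that learns the exact Nash equilibrium of every quadratic game in the class on every connected symmetric network, including classes on which EXTRA diverges. For scalar actions, we prove that the condition is necessary for every linear time-invariant gradient-feedback protocol in which a link of vanishing weight has vanishing effect. For vector actions, we characterize when such protocols exist in the case of nearly equal local Jacobians.

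## I. INTRODUCTION

An agent in a large network rarely knows how well the whole network is connected. Yet the analysis of distributed dual averaging [2], [3] tunes the stepsize to the spectral gap. In smooth convex optimization this knowledge can be dispensed with: given lazy symmetric weights, EXTRA [4] and NIDS [5] converge on every connected graph with one stepsize.

Much less is understood when several teams compete over the same nodes. This setting was studied in [6]–[8] and by Talebi, Alemzadeh, Ratliff and Mesbahi [1]. The latter introduced team-based dual averaging (TDA), asked how the network shapes learning in games, and pointed to monotonicity as a sufficient condition for convergence. The standard conditions are Rosen's weighted monotonicity [9] and diagonal dominance [10]; see also [11]. For convex-concave problems, Malitsky and Tam [12] obtain exact convergence with a stepsize that is network-independent for lazy weights. Aminzare and Sontag [13] show that contraction in a weighted $p$-norm survives diffusion. In the other direction, diffusion on different graphs can create Turing instabilities [14]. These works do not identify the condition that is *necessary* for learning on all networks.

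In this work we identify it, for smooth unconstrained games and lazy doubly stochastic weights. We call a compact class of Jacobians *$p$-monotone* if a short gradient step contracts a common $p$-sum of norms, one per team. The negative results below allow arbitrarily small perturbations of the class.

1. Euclidean TDA has a network-independent range of stable stepsizes exactly when the class is $p$-monotone for some $p$ (Theorems 1 and 2). In that case, stepsizes $K/\sqrt t$ with small $K$ give last-iterate convergence and network-independent sensitivity to gradient errors. Otherwise, one error can be amplified exponentially in the inverse spectral gap.
2. For every $p$-monotone class, one fixed protocol learns the exact Nash equilibrium (NE) of all its quadratic games on all connected symmetric networks (Theorem 3). EXTRA with small stepsizes fails to do so unless a condition of Rosen's type holds (Proposition 1).
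3. For scalar actions, no oblivious linear protocol, as defined in §III-C, goes beyond $p$-monotonicity. For vector actions we determine the corresponding limit when the local Jacobians are nearly equal (Theorem 4).

Rosen's condition and diagonal dominance correspond to $p=2$ and $p\in\{1,\infty\}$. Other exponents give further classes.

Several ingredients have precedents. The sufficiency part of Theorem 1 is essentially the argument of [13]. Its converse is in the spirit of extremal norms for switched systems [15] and of the duality for diagonal stability [16]. Our protocol combines dynamic average consensus [17] with the geometric spacing of time scales used to approximate fractional integrators [18]. The impossibility proof adapts the steady-state obstruction to robust integral control [19] to Aumann's information partitions [20].

Notation is collected in §II and the model in §III. The results are proved in §IV and illustrated in §V. We close with open questions in §VI.

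## II. MATHEMATICAL PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean and spectral norms. Let $m\ge2$, $E_\ell=\mathbb R^{d_\ell}$ and $E=E_1\oplus\dots\oplus E_m=\mathbb R^d$. A point $x\in E^n$ has components $x_{\ell,i}$ and node average $\bar x$. We identify $E$ with the constant vectors in $E^n$. Boldface denotes operators on $E^n$. Matrices indexed by teams act as $(\mathbf Px)_{\ell,i}=\sum_jP_{\ell,ij}x_{\ell,j}$, and maps indexed by nodes act as $(\mathbf Jx)_i=J_ix_i$.

Given arbitrary norms $\|\cdot\|_\ell$ on the spaces $E_\ell$, the *team norm of exponent $p$* on $E$ and $E^n$ is
$$\|u\|=\Big(\sum_\ell\|u_\ell\|_\ell^p\Big)^{1/p},\qquad \|x\|=\Big(\frac1n\sum_i\|x_i\|^p\Big)^{1/p},$$
with maxima if $p=\infty$. By Jensen's inequality, $\|\mathbf P\|\le1$ when all $P_\ell$ are doubly stochastic.

A nonempty set $\mathcal J$ of $d\times d$ matrices is *accretive* in a norm if $\|u+tJu\|\ge\|u\|$ for all $u\in E$, $J\in\mathcal J$ and $t\ge0$. It is *irreducible* if its only common invariant subspaces of the form $\bigoplus_\ell K_\ell$, with $K_\ell\subseteq E_\ell$, are $\{0\}$ and $E$.

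Let $\mathcal D_n$ be the polyhedral cone of $n\times n$ matrices satisfying
$$D_{ii}\ge\max\Big\{\sum_{j\ne i}|D_{ij}|,\ \sum_{j\ne i}|D_{ji}|\Big\}\quad\text{for all }i.$$
By the triangle inequality, the Schur complement of a positive diagonal entry lies in $\mathcal D_{n-1}$.

We use four classical results.

- **Rockafellar** [21, Thm. 24.8]. A finite set of pairs $(u,w)$ with $\sum_k\langle w_k,u_k-u_{k+1}\rangle\ge0$ along every cycle lies in the subdifferential of a finite convex function. In dimension one, cycles of length two suffice.
- **Schauder–Tychonoff** [22, V.10.5]. A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point.
- **Inertia** [23]. If a real matrix $A$ has no eigenvalue on the imaginary axis, some symmetric $Q$ satisfies $QA+A^\top Q\succ0$. This $Q$ has as many positive eigenvalues as $A$ has eigenvalues with positive real part.
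- **Stein** [24, Ch. III]. For $1<p<\infty$ there is $\omega\in(0,\pi/2)$, depending only on $p$, such that $e^{-z(I-P)}$ is nonexpansive in the $p$-norm of $\mathbb C^n$ whenever $P$ is symmetric doubly stochastic and $|\arg z|\le\omega$.

## III. PROBLEM SETUP

### A. Our Model

Each of $m$ teams has a member at each of $n$ nodes; [1] treats $m=2$. Team $\ell$ chooses $x_\ell\in E_\ell$ to minimize $\frac1n\sum_if_{\ell,i}(x)$. Put $F_i=(\nabla_\ell f_{\ell,i})_{\ell\in[m]}$. Actions are *scalar* if every $d_\ell=1$.

A *class* $\mathcal J$ is a nonempty compact set of $d\times d$ matrices with symmetric positive definite diagonal blocks. A game *belongs to* $\mathcal J$ if each $F_i$ is $C^1$ and has all its Jacobians in $\mathcal J$. Its Nash equilibria are then the zeros of $\sum_iF_i$. The game is *quadratic* if $F_i(x)=J_ix+b_i$.

Let $\mathcal J_\delta$ be the set of matrices with symmetric diagonal blocks within spectral distance $\delta$ of $\mathcal J$. All radii are taken small enough for these sets to be classes. The differences of elements of $\mathcal J_\delta$ include all small symmetric matrices, so $\mathcal J_\delta$ is irreducible.

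A *network* is a tuple $(P_1,\dots,P_m)$ of doubly stochastic matrices with $P_{\ell,ii}\ge3/4$, each having the edges of a connected undirected graph as its off-diagonal support. It is *symmetric* if all $P_\ell$ are. We let $\sigma<1$ be the largest of their second singular values.

### B. Team-based Dual Averaging

With the prox-function $\frac12|\cdot|^2$, unit dual stepsizes and gradient errors $e(t)$, the method of [1] reads
$$z(t+1)=\mathbf Pz(t)+\mathbf F(x(t))+e(t),\qquad x(t)=-\alpha_tz(t),\qquad t\ge1.$$
Equivalently,
$$x(t+1)=\frac{\alpha_{t+1}}{\alpha_t}\big(\mathbf Px(t)-\alpha_t\mathbf F(x(t))-\alpha_te(t)\big).\tag{1}$$
The point $x(1)$ is arbitrary, and $e=0$ unless stated otherwise. With a constant stepsize, the rest points of (1) are in general not exact equilibria.

### C. Oblivious Protocols

A *linear protocol* assigns a finite-dimensional system
$$\xi(t+1)=A\xi(t)+Bg_\ell(t),\qquad x_\ell(t)=C\xi(t),\qquad \xi(0)=0,$$
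to each team $\ell$, each finite node set, and each symmetric doubly stochastic $P$ on that set with $P_{ii}\ge3/4$, connected or not. Here $x_\ell$ and $g_\ell$ stack the team's local actions and gradients, so $g(t)=\mathbf F(x(t))$. The protocol is *oblivious* if:

- **(O1)** $A,B,C$ depend continuously on $P$;
- **(O2)** for disconnected $P$, the input-output map is the direct sum of those assigned to its components.

Thus a link of vanishing weight has vanishing effect, which excludes tuning to the spectral gap. Every scheme whose coefficients are fixed polynomials in $P$ is oblivious. This covers EXTRA, NIDS and gradient tracking, with or without momentum or optimism. Coefficients may be matrices, may differ between teams, and may be tuned to $\mathcal J$.

A protocol *learns* $\mathcal J$ if, for every symmetric network and every quadratic game in $\mathcal J$, all $x_i(t)$ converge to a common NE.

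## IV. MAIN RESULTS

***Definition 1:*** A compact set $\mathcal J$ of matrices is *$p$-monotone* if, for some team norm of exponent $p$ and some $h,\lambda>0$,
$$\|I-hJ\|\le1-h\lambda\qquad\text{for all }J\in\mathcal J.\tag{2}$$
It is *Rosen-monotone* if some block-diagonal $H\succ0$ satisfies $HJ+J^\top H\succ0$ on $\mathcal J$.

Rosen-monotone sets are $2$-monotone. By convexity, (2) extends to smaller $h$ and to the convex hull of $\mathcal J$. With a smaller $\lambda$, it also survives small changes of $J$ and of $1/p$. We will use the following observation:

$(\ast)$ *If a class $\mathcal J$ is $p$-monotone for no $p$, then $\mathcal J_\delta$ is accretive in no team norm.*

Indeed, accretivity of $A=J-\delta I$ gives $\|I-tA\|\le\|I-t^2A^2\|=1+O(t^2)$. Since $I-hJ=(1-h\delta)(I-tA)$ for $t=h/(1-h\delta)$, (2) would follow for small $h$.

### A. Stability on All Networks

Call $V(u)=\sum_\ell V_\ell(u_\ell)$ a *certificate* for $\mathcal J$ if each $V_\ell:E_\ell\to[0,\infty]$ is convex and even, $V_\ell(0)=0$, and
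$$V(u+tJu)\ge V(u)\qquad(u\in E,\ J\in\mathcal J,\ t\ge0).\tag{3}$$
The exponent $p$ arises from the scale invariance of (3).

***Lemma 1:*** If an irreducible set $\mathcal J$ has a certificate with $V(y)=1$ for some $y$, then it is accretive in a team norm.

*Proof:* Let $\mathcal V$ be the set of certificates with $V(y)=1$. It is convex. It is also compact under pointwise convergence, being closed in a product of copies of $[0,\infty]$.

Suppose that for some $V\in\mathcal V$, one of the sets $\{V=0\}$ and $\{V<\infty\}$ is neither $\{0\}$ nor $E$. Let $\mathcal B$ be its closure. Then $\mathcal B$ is a product of symmetric convex sets, and $\mathcal B\ne E$ by convexity. By (3), $(I+tJ)^{-1}\mathcal B\subseteq\mathcal B$ for small $t$. Hence the span of $\mathcal B$ and the largest subspace inside $\mathcal B$ are invariant product subspaces. By irreducibility they equal $E$ and $\{0\}$. So $\mathcal B$ is the unit ball of a team norm with $p=\infty$. Accretivity holds for small $t$, and then for all $t\ge0$ by convexity.

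Otherwise, every $V\in\mathcal V$ is finite, and positive away from $0$. Then $\mathcal V$ is a compact convex subset of a product of real lines, and $V\mapsto V(2\,\cdot)/V(2y)$ maps it continuously into itself. A fixed point satisfies $V_\ell(2u)=2^pV_\ell(u)$ for all $\ell$, where $2^p=V(2y)\ge2$. Define
$$W_\ell(u)=\int_1^2V_\ell(su)\,s^{-p}\,\frac{ds}{s}.$$
The function $s\mapsto V_\ell(su)s^{-p}$ is invariant under doubling, so $W_\ell$ is homogeneous of degree $p$. It is also convex, even and positive away from $0$. Hence $W_\ell^{1/p}$ is a norm. Finally, $\sum_\ell W_\ell$ inherits (3). ∎

***Lemma 2:*** If an irreducible set $\mathcal J$ is accretive in no team norm, there are $n\ge1$, weights $\pi_i>0$, vectors $u_i\ne0$, matrices $J_i\in\mathcal J$ and $D_\ell\in\mathcal D_n$ with
$$\pi_iJ_iu_i+(\mathbf Du)_i=0\qquad(i\in[n]).\tag{4}$$
For scalar actions, the $D_\ell$ can be taken symmetric.

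*Proof:* Suppose (4) has no solution. Then it also has none with $\pi\ge0$, $\pi\ne0$. Indeed, a node $k$ with $\pi_k=0$ can be eliminated from each $D_\ell$ by a Schur complement, or by deletion if $D_{\ell,kk}=0$. Both operations preserve symmetry.

Fix finitely many pairs $(u_i,J_i)$ with $u_i\ne0$. The polytope $\{(\pi_iJ_iu_i)_i:\pi\ge0,\ \sum_i\pi_i=1\}$ misses the polyhedral cone $\{-\mathbf Du\}$. Separation gives $w\in E^n$ with $\langle w_i,J_iu_i\rangle>0$ for all $i$, and
$$\sum_{i,j}D_{ij}\langle w_{\ell,i},u_{\ell,j}\rangle\ge0\qquad(D\in\mathcal D_n,\ \ell\in[m]).$$

For any cycle of indices $i_k$ and signs $s_k$, the matrix
$$\sum_k\big(e_{i_k}e_{i_k}^\top-s_ks_{k+1}e_{i_k}e_{i_{k+1}}^\top\big)$$
lies in $\mathcal D_n$, and it is symmetric for cycles of length two. Rockafellar's theorem therefore applies to the pairs $\pm(u_{\ell,i},w_{\ell,i})$. For scalar actions, this uses only symmetric $D$. Take the even part of the resulting function and subtract its value at $0$. This gives a finite convex even $V_\ell\ge0$ with $w_{\ell,i}\in\partial V_\ell(u_{\ell,i})$. Consequently
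$$V(u_i+tJ_iu_i)>V(u_i)\qquad(t>0).$$

Now include one fixed pair $(u_0,J_0)$ in every finite family, and put $y=u_0+J_0u_0$. Then $V(y)>0$, so we may normalize $V(y)=1$. By compactness of products of $[0,\infty]$, a single normalized $V$ satisfies (3) for all pairs. Lemma 1 gives a contradiction. ∎

The next lemma turns signed matrices into averaging weights.

***Lemma 3:*** Let $D\in\mathcal D_n$ satisfy the defining inequalities strictly. There is a $2n\times2n$ matrix $L$ with zero row and column sums, negative off-diagonal entries, and diagonal entries at most $\max_iD_{ii}$, such that $L(x,-x)=(Dx,-Dx)$. If $D$ is symmetric, so is $L$.

*Proof:* The row slacks $r_i>0$ and column slacks $c_j>0$ of $D$ have the same total. Put $Z_{ij}=r_ic_j/\sum_kr_k$. On the nodes $(i,a)\in[n]\times\{\pm1\}$, set
$$W_{(i,a),(j,b)}=\tfrac12Z_{ij}+\mathbf 1_{i\ne j}\max\{-abD_{ij},0\}.$$
The row and column sums of $W$ at $(i,a)$ both equal $D_{ii}$. Take $L=\operatorname{diag}(D_{ii})-W$. On vectors $(x,-x)$ the terms $Z_{ij}$ cancel, and the remaining terms reproduce $D$. ∎

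***Theorem 1:*** For an irreducible set $\mathcal J$, the following are equivalent.

(a) $\mathcal J$ is accretive in a team norm of some exponent $p\in[1,\infty]$.

(b) For every network, every $\kappa>0$ and all $J_i\in\mathcal J$, the matrix $\kappa(I-\mathbf P)+\mathbf J$ has no eigenvalue with negative real part.

For scalar actions, it is enough to require (b) on symmetric networks.

*Proof:* Under (a), $e^{-t\mathbf J}=\lim_k(I+t\mathbf J/k)^{-k}$ and $e^{-t\kappa(I-\mathbf P)}$ are nonexpansive. The Lie product formula gives (b).

If (a) fails, it also fails for $\{J+\epsilon I:J\in\mathcal J,\ \epsilon>0\}$. Lemma 2 then gives (4) with matrices $J_i+\epsilon_iI$. Let $\epsilon=\min_i\epsilon_i$, and add $\pi_i(\epsilon_i-\epsilon/2)$ to each $D_{\ell,ii}$. Now every $D_\ell$ is strictly dominant, and $\mathbf J+\operatorname{diag}(\pi)^{-1}\mathbf D$ has the eigenvalue $-\epsilon/2$. An eigenvalue with negative real part persists when $\pi$ is moved to a nearby rational vector. After scaling $\pi$ and $\mathbf D$ together, the $\pi_i$ are integers.

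Replace node $i$ by $\pi_i$ copies. Define $\tilde D_\ell$ to have diagonal entries $D_{\ell,ii}/\pi_i$, entries $D_{\ell,ij}/(\pi_i\pi_j)$ between copies of $i\ne j$, and zeros elsewhere. It is strictly dominant. On vectors that are constant across copies, it acts as $\operatorname{diag}(\pi)^{-1}D_\ell$.

Apply Lemma 3 to each $\tilde D_\ell$, giving both versions of a node the same Jacobian. The unstable eigenvalue is retained, and $P_\ell=I-L_\ell/\kappa$ is a network for large $\kappa$. Every step preserves symmetry. ∎

Applied to $\mathcal J-\lambda I$, Theorem 1 shows that the worst decay rate over all networks equals the best monotonicity modulus over all team norms. In the networks constructed above, all teams use the same graph and differ only in their weights, as in [1].

### B. Convergence of TDA

***Theorem 2:*** Let $\mathcal J$ be a class.

(a) Suppose (2) holds, and let $\alpha_t\le h/2$ be nonincreasing. For every game in $\mathcal J$ and every network:

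- with $\alpha_t=\alpha$, iteration (1) is a contraction with factor $1-\alpha\lambda$;
- errors with $\|e(t)\|\le\eta$ move the trajectory by at most $\eta/\lambda$;
- the NE $x^*$ is unique, and $\alpha_t=K/\sqrt t$ gives
$$\|x(t)-x^*\|\le\frac{C}{\sqrt t}\Big(\|x(1)\|+\|x^*\|+\frac{\log(2n)}{1-\sigma}\|\mathbf F(x^*)\|\Big),$$
where $C$ depends only on $K$, $\lambda$ and $\Lambda=\max_{J\in\mathcal J}\|J\|$.

(b) Suppose $\mathcal J$ is $p$-monotone for no $p$, and fix $\delta,K>0$. There are a quadratic game in $\mathcal J_\delta$ with all $b_i=0$, a constant $c>0$, and networks $\mathbf P=I-\epsilon\mathbf L$ with $1-\sigma=\Theta(\epsilon)$, such that for all small $\epsilon$:

- with $\alpha_t=\epsilon$, iteration (1) diverges from almost every starting point;
- with $\alpha_t=K/\sqrt t$ and $x(1)=0$, a single error of norm one forces $\sup_t|x(t)|\ge e^{c/(1-\sigma)}$.

For scalar actions, these networks can be taken symmetric.

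*Proof:* (a) Write $\mathbf P=\frac12(I+\mathbf P')$ with all $P'_\ell$ doubly stochastic. Then
$$G_t(x):=\mathbf Px-\alpha_t\mathbf F(x)=\tfrac12\mathbf P'x+\tfrac12\big(x-2\alpha_t\mathbf F(x)\big)$$
has Lipschitz constant $1-\alpha_t\lambda$ by (2). The first two claims follow. The map $u\mapsto u-\frac hn\sum_iF_i(u)$ is also a contraction, so $x^*$ exists and is unique.

Let $v=\sum_{k\ge0}\mathbf P^k\mathbf F(x^*)$. The absolute row and column sums of $P_\ell^k-\mathbb 1\mathbb 1^\top/n$ are at most $\min\{2,\sqrt n\sigma^k\}$. Since $\mathbf F(x^*)$ has mean zero,
$$\|v\|=O\Big(\frac{\log(2n)}{1-\sigma}\Big)\|\mathbf F(x^*)\|.$$
Put $y(t)=x^*-\alpha_tv$. From $(I-\mathbf P)v=\mathbf F(x^*)$ we get $\|G_t(y(t))-y(t)\|\le\alpha_t^2\Lambda\|v\|$. Also $1/\alpha_{t+1}-1/\alpha_t\le\alpha_t/(2K^2)$. Hence $r_t=\|x(t)-y(t)\|/\alpha_t$ satisfies
$$r_{t+1}\le(1-\alpha_t\lambda)r_t+\alpha_t\beta,\qquad \beta=\Lambda\|v\|+\frac{\|x^*\|}{2K^2}.$$
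Thus $r_t\le\max\{r_1,\beta/\lambda\}$, which gives the bound.

(b) By $(\ast)$ and Theorem 1, some $A=\mathbf L+\mathbf J$ with $J_i\in\mathcal J_\delta$ has an eigenvalue with negative real part. Here $I-\epsilon\mathbf L$ is a network for small $\epsilon$, and expanding $P_\ell^\top P_\ell$ gives $1-\sigma=\Theta(\epsilon)$. With $\alpha_t=\epsilon$, the iteration matrix $I-\epsilon A$ has spectral radius above one.

For the second claim, apply the inertia theorem to $-A-c_0I$ for a small generic $c_0>0$. It gives a symmetric $Q$ and a unit vector $u$ with
$$-(QA+A^\top Q)\succeq2c_0Q+I,\qquad u^\top Qu>0.$$
Fix a small $\eta>0$. There are $\Theta(\epsilon^{-2})$ consecutive times with $(1-\eta)\epsilon\le\alpha_t\le\epsilon$. At these times the iteration matrix is $I-\epsilon(A+O(\eta+\epsilon))$. Therefore
$$x(t+1)^\top Qx(t+1)\ge(1+2c_0\epsilon)\,x(t)^\top Qx(t).$$
The error $e=u$ just before this window produces $x(t)=-\alpha_tu$. By the end of the window, the norm is at least $\epsilon\, e^{\Omega(1/\epsilon)}$. ∎

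### C. Exact Learning with Constant Parameters

We now remove the bias of (1) without using any knowledge of the network. The idea is to average many consensus trackers that run at geometrically spaced speeds.

---
**Algorithm 1** Multiscale Team Tracking

1. **Inputs:** stepsize $\alpha$, integer $N$, gains $\theta_j=e^{-N-j/N}$ for $j\in[N^2]$
2. **Initialize:** $x(0)=0$ and $q_j(0)=0$
3. **For** $t=0,1,\dots$
4. $\quad y(t)=x(t)-\alpha\mathbf F(x(t))$
5. $\quad x(t+1)=N^{-2}\sum_j\big(y(t)-q_j(t)\big)$
6. $\quad q_j(t+1)=q_j(t)+\theta_j(I-\mathbf P)\big(y(t)-q_j(t)\big)$ for all $j$
---

Each iteration uses one local gradient and one exchange of $N^2$ vectors with neighboring teammates. The following lemma says that the averaged tracker is nearly doubly stochastic at every frequency.

***Lemma 4:*** For $1<p<\infty$ there are $C_p$ and $N_p$ with the following property. Let $N\ge N_p$, let $P$ be symmetric doubly stochastic, and put $M=I-P$. For every complex $s\ne0$ with $|1+s|\ge1$, the matrix
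$$\mathcal A(s)=N^{-2}\sum_j(I+\theta_jM/s)^{-1}$$
is well defined and lies within $C_p/N$ of a doubly stochastic matrix, in the operator $p$-norm.

*Proof:* Take $\omega$ from Stein's theorem. If $|\arg\nu|\le(\pi+\omega)/2$, choose $|\vartheta|\le\omega$ with $|\arg\nu+\vartheta|\le(\pi-\omega)/2$. Then
$$(\nu I+M)^{-1}=e^{\mathrm i\vartheta}\int_0^\infty\exp\big(-te^{\mathrm i\vartheta}(\nu I+M)\big)\,dt$$
has norm at most $1/(|\nu|\sin\frac\omega2)$. So $R(z)=(I+e^zM)^{-1}$ and $R'=R^2-R$ are bounded, in terms of $p$ alone, on the strip $|\operatorname{Im}z|\le(\pi+\omega)/2$. For real $z$, $R(z)$ is a convex combination of powers of $P$, and hence doubly stochastic.

If $|s|\ge2\sin\frac\omega2$, a Neumann series gives $\mathcal A(s)=I+O(e^{-N})$.

Otherwise, $\cos(\arg s)\ge-|s|/2$ implies $|\arg s|\le(\pi+\omega)/2$. Now
$$\mathcal A(s)=N^{-2}\sum_jR(-N-j/N-\log s)$$
is a Riemann sum of mesh $1/N$. Up to $O(1/N)$, it equals the mean of $R$ over a horizontal segment of length $N$ in the strip. By Cauchy's theorem, we may move this segment to the real axis. The two vertical sides have length at most $\pi$, so the mean changes by $O(1/N)$. The mean over the real segment is doubly stochastic. ∎

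***Theorem 3:*** If a class $\mathcal J$ is $p$-monotone for some $p\in[1,\infty]$, there are $\delta,\alpha,N$, depending only on $\mathcal J$, for which Algorithm 1 learns $\mathcal J_\delta$. Convergence is geometric, at a rate that may depend on the network.

*Proof:* By the remarks after Definition 1, we may assume that $1<p<\infty$ and that (2) holds on $\mathcal J_\delta$. Set $\alpha=h$. The algorithm is affine and preserves the subspace on which all $\bar q_j=0$. We work on that subspace.

At a fixed point, connectivity gives $y-q_j=\bar y$ for every $j$. Hence $x=\bar y$ is constant and $\sum_iF_i(x)=0$, so $x=x^*$. The same computation with $b=0$ shows that $1$ is not an eigenvalue of the linear part.

Suppose $\zeta=1+s\ne1$ is an eigenvalue with $|\zeta|\ge1$. Line 6 gives $y-q_j=(I+\theta_j(I-\mathbf P)/s)^{-1}y$. Therefore $x\ne0$ and
$$\zeta x=\boldsymbol{\mathcal A}(s)(I-\alpha\mathbf J)x.$$
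Extend the team norm to complex vectors by $\max_\vartheta\|\operatorname{Re}(e^{\mathrm i\vartheta}x)\|$. This preserves the norms of real operators. It is equivalent to the coordinate $p$-norm, with distortion independent of $n$. Lemma 4 now yields
$$|\zeta|\le(1+C/N)(1-\alpha\lambda),$$
where $C$ depends only on the team norm of $E$. For large $N$ the right side is below one, a contradiction. ∎

For comparison, EXTRA [4] with mixing matrices $2\mathbf P-I$ and $\mathbf P$ obeys, on a quadratic game,
$$x(t+2)=2\mathbf Px(t+1)-\mathbf Px(t)-\alpha\mathbf J\big(x(t+1)-x(t)\big).\tag{5}$$
Every pair $(x(0),x(1))$ arises from some starting point and some $b$.

***Proposition 1:*** Let a class $\mathcal J$ be $p$-monotone but not Rosen-monotone. For each $\delta>0$ and all small $\alpha>0$, recursion (5) has an unbounded solution for some symmetric network and some $J_i\in\mathcal J_{2\delta}$.

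*Proof:* Shrink $\delta$ so that (2) holds on $\mathcal J_\delta$. Consider the convex cone generated by the tuples $(u_\ell v_\ell^\top+v_\ell u_\ell^\top)_\ell$, where $v=Ju$ and $J\in\mathcal J_\delta$. We claim that it contains every tuple of symmetric matrices.

If not, a nonzero symmetric block-diagonal $H$ satisfies $HJ+J^\top H\succeq0$ on $\mathcal J_\delta$. Then $u^\top Hu$ is nonincreasing and tends to $0$ along $\dot u=-Ju$, so $H\succeq0$. Moreover, $Hu=0$ forces $HJu=0$, so irreducibility gives $H\succ0$. Testing at $J-\delta I$ shows that $\mathcal J$ is Rosen-monotone, a contradiction.

We can therefore start from a basis of $E$ and add pairs $(u_i,v_i=J_iu_i)$ until the tuples sum to zero. For a fixed team, let $U$ and $V$ have rows $u_{\ell,i}^\top$ and $v_{\ell,i}^\top$. Then $U$ has a left inverse $U^+$, and $U^\top V$ is skew-symmetric. The matrix
$$\Omega_\ell=-VU^++(VU^+)^\top+(U^+)^\top U^\top VU^+$$
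is skew-symmetric and satisfies $\Omega_\ell U=-V$. After replacing $J_i$ by $J_i-\delta I$, we have $(\mathbf J+\boldsymbol\Omega)u=-\delta u$.

Duplicate the nodes and define the symmetric matrices $S_\ell=\left(\begin{smallmatrix}0&\Omega_\ell\\-\Omega_\ell&0\end{smallmatrix}\right)$. Then $\mathbf J-\mathrm i\mathbf S$ has the eigenvector $(u,\mathrm iu)$ with eigenvalue $-\delta$.

Put $\gamma=\alpha^{2/3}$ and $M_\ell=\gamma^2I+\alpha\gamma S_\ell$. For small $\alpha$, Lemma 3 realizes $\mathbf M$ as the restriction of $I-\mathbf P$ to an invariant subspace, for a symmetric network. On this subspace the characteristic matrix of (5) is
$$(\zeta-1)^2I+(2\zeta-1)\mathbf M+\alpha(\zeta-1)\mathbf J.$$
Substitute $\zeta=1+\mathrm i\gamma+\alpha\nu$ and divide by $\mathrm i\alpha\gamma$. As $\alpha\to0$, the result tends to $2\nu I+\mathbf J-\mathrm i\mathbf S$, locally uniformly in $\nu$. By Hurwitz's theorem, its determinant has a zero near $\nu=\delta/2$. The corresponding $\zeta$ has $|\zeta|>1$. ∎

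### D. Necessity for All Oblivious Protocols

Give each team a partition of the nodes, and let $\Pi_\ell$ average over its cells. We call $(\boldsymbol\Pi,\mathbf J)$ *singular* if $\boldsymbol\Pi\mathbf Ju=0$ for some $u=\boldsymbol\Pi u\ne0$.

***Lemma 5:*** For every $\delta>0$, a singular pair with $J_i\in\mathcal J_{4\delta}$ exists in each of the following cases.

(a) Actions are scalar and the class $\mathcal J$ is $p$-monotone for no $p$.

(b) The class is $\mathcal J=\{J\}$, and no block-diagonal $W$ satisfies $WJ+(WJ)^\top\succ0$.

*Proof:* It suffices to find a finitely supported random pair $(u,J)$, with $u\ne0$ and $J\in\mathcal J_{3\delta}$, such that
$$\mathbb E[(Ju)_\ell\mid u_\ell]=0\qquad(\ell\in[m]),\tag{6}$$
up to errors that are arbitrarily small relative to $\min|u|$. Indeed, approximate the probabilities by rationals and represent the law by equally weighted nodes. Let the cells of team $\ell$ be the level sets of $u_\ell$. The residual $r=\boldsymbol\Pi\mathbf Ju$ is small. Cancel it by adding to $J_i$ a symmetric matrix of norm $|r_i|/|u_i|$ that maps $u_i$ to $-r_i$.

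*Case (a).* By $(\ast)$ and Lemma 2, (4) has a solution in $\mathcal J_\delta$ with symmetric $D_\ell$. Each $D_\ell$ is a nonnegative combination of matrices $(e_i\pm e_j)(e_i\pm e_j)^\top$. Writing $v_i=J_iu_i$ and $\phi(u)=(\phi_\ell(u_\ell))_\ell$, we obtain
$$\sum_i\pi_i\langle\phi(u_i),v_i\rangle\le0\qquad\text{for all odd nondecreasing }\phi_\ell.\tag{7}$$
Round the modulus of each nonzero $u_{\ell,i}$ down to a power of $\rho<1$, keeping $v_i$ fixed. Rounding is odd and nondecreasing, so (7) persists. For $\rho$ close to $1$, we still have $v_i=J_iu_i$ with new matrices $J_i\in\mathcal J_{2\delta}$. After scaling, all nonzero moduli lie in $\{1,\rho,\dots,\rho^k\}$.

Let $\mathcal F\subset\mathcal J_{3\delta}$ consist of the matrices $J_i-\delta I$ and one matrix $J^0$ with no zero entry. For a large integer $N$, let $\mathcal G=\{0,\pm1,\pm\rho,\dots,\pm\rho^N\}$. Suppose that no law on $(\mathcal G^m\setminus\{0\})\times\mathcal F$ satisfies (6). Gordan's alternative gives functions $\phi_\ell:\mathcal G\to\mathbb R$ with
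$$\langle\phi(u),Ju\rangle>0\qquad(u\in\mathcal G^m\setminus\{0\},\ J\in\mathcal F).\tag{8}$$
We may replace each $\phi_\ell$ by its odd part. Taking $u$ on a coordinate axis then shows that $\phi_\ell(a)>0$ for $a>0$.

For $\ell\ne\ell'$ and positive $a,b\in\mathcal G$, take $u=ae_{\ell'}-\operatorname{sgn}(J^0_{\ell\ell'})be_\ell$ in (8). This gives
$$\phi_\ell(b)\big(|J^0_{\ell\ell'}|a-J^0_{\ell\ell}b\big)<\phi_{\ell'}(a)\big(J^0_{\ell'\ell'}a+|J^0_{\ell'\ell}|b\big).$$
So there are $C$ and $k'$, independent of $N$ and $\phi$, such that
$$\phi_\ell(\rho^j)\le C\phi_{\ell'}(\rho^{j'})\qquad(j'\ge0,\ j'+k'\le j\le N).\tag{9}$$
Applying this twice and enlarging the constants covers $\ell=\ell'$ as well.

Extend $\phi_\ell$ by zero to smaller powers of $\rho$. The function $a\mapsto\sum_{j\ge0}\phi_\ell(\rho^ja)$ is odd and nondecreasing on $\mathcal G$. By (7),
$$\sum_{j=0}^NS_j\le0,\qquad\text{where }S_j=\sum_i\pi_i\langle\phi(\rho^ju_i),v_i\rangle.$$
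Let $\Phi=\max\{\phi_\ell(\rho^j):\ell\in[m],\ N-k\le j\le N\}>0$. The $k$ terms with $j>N-k$ satisfy $|S_j|\le C_1\Phi$. For $j\le N-k$, applying (8) to $J_i-\delta I$ gives
$$S_j>\delta\sum_i\pi_i\langle\phi(\rho^ju_i),u_i\rangle>0.$$
By (9), this is at least $c_1\Phi$ when $j\le N-2k-k'$. Neither $c_1>0$ nor $C_1$ depends on $N$. Hence $(N-2k-k')c_1\le kC_1$, which is false for large $N$.

*Case (b).* Separate the subspace $\{WJ+(WJ)^\top\}$ from the positive definite cone. This gives a nonzero $X\succeq0$ with $(JX)_{\ell\ell}=0$ for all $\ell$. Write $X=UU^\top$ with $U$ of full column rank, and let $U_\ell$ be its row blocks.

Let $u=Uz$, with $z$ uniform on the unit sphere. Then $|u|$ is bounded below. By reflection symmetry, $\mathbb E[z\mid U_\ell z]$ lies in the range of $U_\ell^\top$, which $(JU)_\ell$ annihilates. Thus (6) holds. Rounding each $u_\ell$ to a fine grid gives the required finite law. ∎

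***Theorem 4:*** Let $\mathcal J$ be a class.

(a) For scalar actions, some oblivious protocol learns $\mathcal J_\delta$ for some $\delta>0$ if and only if $\mathcal J$ is $p$-monotone for some $p\in[1,\infty]$.

(b) For actions of any dimension and $\mathcal J=\{J\}$, some oblivious protocol learns $\mathcal J_\delta$ for some $\delta>0$ if and only if $WJ+(WJ)^\top\succ0$ for some block-diagonal $W$, not necessarily symmetric.

*Proof:* Sufficiency in (a) is Theorem 3. In (b), each team multiplies its gradient by its block of $W$ and runs Algorithm 1. The matrix $W$ is invertible, and matrices near $WJ$ satisfy (2) in the Euclidean norm. This is all that the proof of Theorem 3 uses.

For necessity, suppose an oblivious protocol learns $\mathcal J_{2\delta}$. By Lemma 5, it is enough to exclude singular pairs in $\mathcal J_{\delta/2}$. Stack the teams' systems into $(A,B,C)$. The closed-loop transfer matrix from $b$ to $x$ is
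$$T(\zeta)=C(\zeta I-A-B\mathbf JC)^{-1}B.$$
On a connected network, the response to every constant $b$ converges to the NE. So $T$ has no pole with $|\zeta|>1$, the average $\bar J$ is invertible, and Abel's theorem gives
$$T(\zeta)b\to-\bar J^{-1}\bar b\qquad(\zeta\downarrow1).\tag{10}$$

*Step 1: a uniform bound.* Let all $J_i\in\mathcal J_\delta$. Adding $\tau$ to the $k$th diagonal entry of $\mathbf J$ changes $T_{kk}$ into $T_{kk}/(1-\tau T_{kk})$. For $|\tau|\le\delta$, this function cannot have a pole at a real $\zeta>1$. Hence
$$|T_{kk}(\zeta)|\le1/\delta\qquad(\zeta>1,\ k\in[nd]).\tag{11}$$
Disconnected weights are limits of connected ones. By (O1), (11) holds for them too, except at finitely many $\zeta$.

*Step 2: the low-frequency limit.* Consider the graph of the protocol,
$$\Gamma(\zeta)=\{(x,g):x=C(\zeta I-A)^{-1}Bg\}.$$
For $\zeta>1$ close to $1$, it is the image of the injective map $b\mapsto(Tb,\mathbf JTb+b)$. On a connected network, (10) shows that $\Gamma(\zeta)$ converges to the subspace $\{x\text{ constant},\ \bar g=0\}$. The graph is an orthogonal direct sum over teams. So the same convergence holds for each team separately, with any connected weights.

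Now take $P_\ell=\frac34I+\frac14\Pi_\ell$. Applying (O2) and the preceding observation to each cell gives
$$\Gamma(\zeta)\to\operatorname{range}\boldsymbol\Pi\times\ker\boldsymbol\Pi.$$
Let $Y$ be the restriction of $\boldsymbol\Pi\mathbf J$ to $\operatorname{range}\boldsymbol\Pi$. If $Y$ is invertible, then $(x,g)\mapsto g-\mathbf Jx$ is an isomorphism from this limit subspace onto $E^n$. It follows that $T(\zeta)\to-Y^{-1}\boldsymbol\Pi$. By (11),
$$|\operatorname{tr}Y^{-1}|\le nd/\delta.\tag{12}$$

*Step 3: conclusion.* Given a singular pair in $\mathcal J_{\delta/2}$, replace each $J_i$ by $J_i+\epsilon I$. This replaces the singular matrix $Y$ by $Y+\epsilon I$, which is invertible for small $\epsilon>0$. But $|\operatorname{tr}(Y+\epsilon I)^{-1}|\to\infty$ as $\epsilon\downarrow0$, contradicting (12). ∎

## V. EXAMPLE

Two teams with scalar actions already exhibit both sides of the criterion. Fix $1<p<\infty$ and $\epsilon>0$, and consider the class
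$$\left\{\begin{pmatrix}a&-1\\0&b\end{pmatrix},\ \begin{pmatrix}b&0\\-1&a\end{pmatrix}\right\},\qquad a=1-\tfrac1p+\epsilon,\quad b=\tfrac1p+\epsilon.$$
Young's inequality, $|x|^{p-1}|y|\le(1-\frac1p)|x|^p+\frac1p|y|^p$, shows that both matrices are accretive in the $p$-norm when $\epsilon=0$. By the computation following $(\ast)$, the class is $p$-monotone for every $\epsilon>0$.

Now test the norm $(|x|^q+|wy|^q)^{1/q}$, and put $s=1/q$. Accretivity of both matrices requires
$$\Big(\frac a{1-s}\Big)^{1-s}\Big(\frac bs\Big)^s\ge\max\{w,1/w\}\ge1.$$
At $\epsilon=0$, the weighted arithmetic-geometric mean inequality allows this only for $q=p$. So the admissible exponents shrink to $\{p\}$ as $\epsilon\downarrow0$, and no interval of exponents can be omitted from the criterion.

For instance, $p=4$ and $\epsilon=1/20$ give $a=0.8$ and $b=0.3$. Since $a<1$, $b<1$ and $4ab<1$, no common weights make this class diagonally dominant or Rosen-monotone. On a small neighborhood of it, TDA with small stepsizes is stable on all networks, and Algorithm 1 learns the exact NE. EXTRA diverges on some symmetric network for each small stepsize.

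For the negative side, let
$$J_c=\begin{pmatrix}1/3&c\\-1&1/3\end{pmatrix},\qquad\mathcal J=\{J_1,J_4\}.$$
Every global game has Jacobian $J_c$ with $c\in[1,4]$. Each is Rosen-monotone with weights $(1,c)$, and centralized gradient play solves all of them with one stepsize. However, $S=\operatorname{diag}(1,-1)$ is an isometry of every team norm, and
$$\tfrac23J_1+\tfrac13SJ_4S=\tfrac13\begin{pmatrix}1&-2\\-1&1\end{pmatrix}$$
has a negative eigenvalue. Hence (2) fails for every $p$. By Theorem 4, no oblivious protocol learns any neighborhood of this class.

## VI. CONCLUSION

For smooth unconstrained team games, and for guarantees that survive small perturbations, $p$-monotonicity characterizes network-independent stability of Euclidean TDA. It also suffices for exact learning of quadratic games on all symmetric networks. With scalar actions, no oblivious linear protocol can do more. Outside this class, a method must use something further, such as knowledge of the spectral gap or time-varying parameters.

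Several questions remain open. Theorem 4 does not cover vector actions with widely differing Jacobians. We have not proved global convergence of Algorithm 1 for nonquadratic games, and its very small gains have not been optimized. Constrained action sets and other prox-functions also lie outside the present analysis.
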